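# Decision Averaging and Minimax Regret under Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision optimized for a fitted model inherits the error of the fit. We study how much of this error is unavoidable when the cost is jointly convex in the decision and the outcome and 1-Lipschitz in the outcome. In a location model with any known noise density and any compact parameter set, minimax regret from $N$ observations is at most $\sqrt{2/N}$ times the error of estimating the parameter from half of them. The cost needs no smoothness or curvature, and the decision space may have any size. The result extends to smooth nonlinear families. For $d$-dimensional normal outcomes, minimax regret has exact order $\sqrt d/N$ with unknown mean and $d^{3/2}/N$ with unknown covariance. Normal mixtures also need only about $d^{3/2}$ observations for constant regret, without any separation. In contrast, fitted-model optimization, sample-average approximation and parametric-bootstrap upper-bound optimization can have regret of order $\sqrt{d/N}$ for normal means. The faster rates come from averaging decisions. For normal means, the average of two half-sample bootstrap decisions costs no more, in expectation, than the full-information optimum with the covariance multiplied by $1+4/N$.

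## 1 Introduction

A planner who stocks many products often knows the form of the demand distribution but has few observations of it. Fitted-model optimization (FMO) optimizes against a parameter estimate. Sample-average approximation (SAA) optimizes against the observations. Parametric Average Percentile Upper Bound (APUB) optimization (Anonymous, 2026) minimizes an upper-tail average of bootstrap-fitted expected costs, and it had lower mean regret than both in newsvendor experiments. Its regret guarantee, however, is proportional to the error of the fitted model, just like the elementary guarantee for FMO. This leaves a basic question open: how much can any treatment of parameter uncertainty gain?

We study this question for costs that are jointly convex in the decision and the outcome. Examples include multi-product newsvendors under arbitrary convex constraints and two-stage linear programs with random right-hand sides. The gain can be a factor of $\sqrt N$. The table lists orders of magnitude for 1-Lipschitz costs.

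| Family on $\mathbb R^d$ | Parameter error | Minimax regret |
|---|---|---|
| Location model, any noise density, any compact parameter set | $r$ | $O(r/\sqrt N)$ |
| Normal, unknown mean | $\sqrt{d/N}$ | $\Theta(\sqrt d/N)$ |
| Regular marginals, such as log-normal | $\sqrt{d/N}$ | $O(d^{1/2+o(1)}/N)$ |
| Normal, unknown mean and covariance | $d/\sqrt N$ | $\Theta(d^{3/2}/N)$ |

For example, when $\sqrt d\ll N\ll d$, the error in a normal mean diverges. Yet every problem in the class can be solved with vanishing regret.

**A one-step bound on regret.** Suppose we optimize separately for each plausible parameter and average the resulting decisions under a posterior. In a location model, we show that the regret of this average is at most the amount by which *one more observation would move the posterior mean*. Successive moves are orthogonal. A typical move is therefore smaller than the remaining estimation error by a factor of order $\sqrt N$. Minimax duality then removes the prior.

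**Contributions and limits.** Theorem 1 is the general bound, and Theorem 4 shows that it is sharp for normal models. Theorem 2 attains the optimal rate for normal means with two bootstrap solves. Theorem 3 shows that no choice of estimator lets FMO attain this rate, and that SAA and parametric-bootstrap APUB also miss it. Theorem 5 treats mixtures. Outside Theorem 2, the rules are not claimed to be computationally efficient.

## 2 Related work

**Regret in data-driven optimization.** Classical stability bounds are linear in a distance between the true and fitted laws (Römisch, 2003). General convex problems admit rates of order $N^{-1/2}$ that depend on the size of the feasible set (Nemirovski et al., 2009; Liu & Tong, 2024). Faster rates typically use curvature or growth conditions; see Wang et al. (2026) for a recent treatment in stochastic control. Even a bound quadratic in the estimation error would give $d/N$ for normal means, which exceeds our rate by a factor $\sqrt d$.

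For regular problems of fixed dimension, correctly specified FMO is asymptotically preferable to SAA (Elmachtoub et al., 2023). Perturbations of SAA give no first-order gain without side information (Lam & Wang, 2026). Our separation occurs when the dimension exceeds the sample size, so it is consistent with both results. Yang & Yuan (2026) study minimax limits of SAA for costs that are bilinear in the decision and the outcome. Such costs are not jointly convex.

**Averaging objectives and averaging decisions.** Bayesian risk optimization (Wu et al., 2018) and APUB (Liu et al., 2026; Anonymous, 2026) aggregate objectives and solve once. Averaging solutions goes back at least to bagging (Breiman, 1996). Zhang et al. (2013) analyze it for smooth, locally strongly convex problems. Closest in aim is Birge (2023), who shows that averaging sub-sample solutions can reduce the effect of dimension in stochastic programs. We are not aware of published minimax rates for the jointly convex class considered here.

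**Sources of the tools.** Convexity of the optimal value in a random right-hand side underlies the inequalities of Madansky (1960). The identity in law between the truth and a posterior draw is standard in posterior sampling (Russo & Van Roy, 2014). Posterior revisions are summed over time by Mertens & Zamir (1977), and Xu & Raginsky (2022) similarly sum information gains to bound Bayesian excess risk. Charging only the conditional mean of a displacement is the idea of barycentric transport (Gozlan et al., 2017). The passage from priors to worst-case risk is due to Wald (1950). Our new ingredient is the one-step inequality of Proposition 1.

## 3 Jointly convex problems and two averaging constructions

Let $D_N=(\xi_1,\dots,\xi_N)$ be iid from a law $P_\theta$ on $\mathbb R^d$ with finite mean, where $\theta\in\Theta\subset\mathbb R^q$. We write $\xi_i=T_\theta(\varepsilon_i)$, where the $\varepsilon_i$ are iid with a known law. The Euclidean norm is $|\cdot|$, and $G,Z$ denote independent standard normal vectors.

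Let $\mathcal C$ be the class of Borel costs $\ell:\mathcal X\times\mathbb R^d\to\mathbb R$ such that:

- $\mathcal X$ is a convex Borel subset of a Euclidean space of any dimension;
- $\ell$ is jointly convex in $(x,\xi)$ and 1-Lipschitz in $\xi$;
- $\inf_x\ell(x,0)>-\infty$.

For $L$-Lipschitz costs, all regret bounds are multiplied by $L$. Up to this scaling, $\mathcal C$ contains
$$\ell(x,\xi)=c(x)+\min\{p^\top y: Wy=\xi-Bx,\ y\ge0\}$$
whenever $c$ is convex, recourse is complete and the optimal value is finite. Define
$$H(x,\theta)=\mathbb E_\theta\,\ell(x,\xi),\qquad v(\theta)=\inf_xH(x,\theta),\qquad R(x,\theta)=H(x,\theta)-v(\theta).$$
The minimax regret of the family is
$$\mathcal R_N=\sup_{\ell\in\mathcal C}\ \inf_{\hat x}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta R(\hat x(D_N),\theta).\tag{1}$$

### 3.1 Posterior averaging of decisions

Fix $\delta\in(0,1]$, and for each $\vartheta\in\Theta$ choose $x_\vartheta$ with $R(x_\vartheta,\vartheta)\le\delta$. For a finitely supported prior $\pi$, let $\pi_n$ be the posterior given $D_n$. With $n_0=\lceil N/2\rceil$, set
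$$x_n=\sum_\vartheta\pi_n(\vartheta)\,x_\vartheta,\qquad x^\pi=\frac1{N-n_0+1}\sum_{n=n_0}^Nx_n.\tag{2}$$
The prior is a device of the proof. The theorems below hold at every $\theta\in\Theta$.

### 3.2 Split-bootstrap averaging

For $P_\theta=\mathcal N(\theta,\Sigma)$ with $\Sigma$ known and $N$ even, there is a direct construction.

> **Algorithm 1 (Split-bootstrap averaging).**
> 1. Compute the means $Y_1,Y_2$ of the two halves of the data.
> 2. For $i=1,2$, use $Y_i$ alone to find a measurable $\delta$-minimizer $x^{(i)}$ of $\mathbb E_Z\,H\big(x,\,Y_i+(2\Sigma/N)^{1/2}Z\big)$.
> 3. Return $\bar x=(x^{(1)}+x^{(2)})/2$.

The objective in step 2 is the ideal parametric-bootstrap APUB objective at level zero, computed on one half.

## 4 Theory: from one-step revisions to minimax regret

We first bound Bayes regret in an arbitrary family and then convert the bound into a worst-case rate. All proofs are in Appendix A.

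**Proposition 1 (One-step inequality).** *Let $\ell\in\mathcal C$, let $\theta\sim\pi$ be independent of the $\varepsilon_i$, and put $\bar T_n=\sum_\vartheta\pi_n(\vartheta)T_\vartheta$. Then*
$$\mathbb E R(x_n,\theta)\le\delta+\mathbb E\,\Big|\,\mathbb E\big[\bar T_n(\varepsilon_{n+1})\mid D_{n+1}\big]-\xi_{n+1}\Big|.\tag{3}$$

The conditional expectation lies inside the norm, and this produces the gain. In a location model, write $m_n=\mathbb E[\theta\mid D_n]$. The last term of (3) is then $\mathbb E|m_{n+1}-m_n|$. Without the conditional expectation it would be the full error $\mathbb E|\theta-m_n|$.

For a nonlinear family, the relevant object is the map that carries an outcome under $\theta$ to the corresponding outcome under $\theta'$.

**Theorem 1 (Minimax regret in smooth families).** *Let $\|\cdot\|_*$ be any norm on $\mathbb R^q$, and suppose:*

*(A1) $\Theta$ is compact, and $\theta\mapsto P_\theta$ is continuous in total variation and in the Wasserstein distance $W_1$.*

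*(A2) For $\theta$ in a neighborhood of $\operatorname{conv}\Theta$, the maps $T_\theta$ are bimeasurable bijections onto a common set, and $\Psi(\theta,\theta',y)=T_{\theta'}(T_\theta^{-1}y)$ is $C^2$ in $(\theta,\theta')$. For $\theta,\theta'\in\operatorname{conv}\Theta$ and all $h,h',y$,*
$$|\partial_{\theta'}\Psi(\theta,\theta,y)h|\le M_1(y)|h|,$$
$$\Big|\tfrac{d^2}{dt^2}\Psi(\theta+th,\theta'+th',y)\big|_{t=0}\Big|\le M_2(y)\big(\|h\|_*^2+\|h'\|_*^2\big),$$
*where $\sup_{\theta\in\Theta}\mathbb E_\theta M_i(\xi)^2\le K_i^2$ for $i=1,2$.*

*(A3) Some estimator $\hat\theta(D_{n_0})$ satisfies $\mathbb E_\theta|\hat\theta-\theta|^2\le r^2$ and $\mathbb E_\theta\|\hat\theta-\theta\|_*^4\le s^4$ for all $\theta\in\Theta$.*

*Then*
$$\mathcal R_N\le K_1\,r\sqrt{2/N}+4K_2\,s^2.\tag{4}$$
*If $M_2=0$, the fourth-moment condition is unnecessary.*

These conditions concern only the statistical family. The second term of (4) measures its curvature, in a norm that can be much weaker than the Euclidean one. For location models this term vanishes.

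**Corollary 1 (Location models).** *Let $\xi=\theta+\varepsilon$. Suppose that $\Theta$ is compact and $\varepsilon$ has a density, or that $\Theta$ is finite. Then*
$$\mathcal R_N\le\sqrt{\frac2N}\ \inf_{\hat\theta}\sup_{\theta\in\Theta}\Big(\mathbb E_\theta|\hat\theta(D_{n_0})-\theta|^2\Big)^{1/2}.\tag{5}$$
*In particular, $\mathcal R_N\le2\sqrt{\operatorname{tr}\operatorname{Cov}(\varepsilon)}\,/N$.*

The noise may be dependent across coordinates, multimodal or heavy-tailed. The parameter set may be nonconvex, so estimation rates for sparse or low-rank means transfer directly. For noise uniform on the unit cube, the midrange estimator gives regret $O(\sqrt d\,N^{-3/2})$.

For normal means, Algorithm 1 attains the rate of Corollary 1. It also has a guarantee that needs no Lipschitz condition.

**Theorem 2 (The price of an unknown normal mean).** *Let $\ell$ be Borel and jointly convex, with $\ell(x,\xi)\ge-C(1+|\xi|)$ for some $C$. For every $\theta\in\mathbb R^d$, Algorithm 1 satisfies*
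$$\mathbb E_\theta H(\bar x,\theta)\le\inf_{x\in\mathcal X}\ \mathbb E_{\xi\sim\mathcal N(\theta,(1+4/N)\Sigma)}\,\ell(x,\xi)+\delta.\tag{6}$$
*If $\ell$ is 1-Lipschitz in $\xi$ for a norm $\|\cdot\|$, the expected regret is at most $2\,\mathbb E\|\Sigma^{1/2}G\|/N+\delta$.*

We next compare with rules that solve a single problem. For $P_\theta=\mathcal N(\theta,I)$, consider
$$\hat x\in\arg\min_x\ \operatorname{CVaR}_\gamma\big[H(x,\hat\theta+\sigma Z)\big],\tag{7}$$
where $\operatorname{CVaR}_\gamma$ is the average of the upper $1-\gamma$ fraction of the distribution over $Z$. The case $\sigma=0$ is FMO with an arbitrary estimator. The sample mean with $\sigma^2=1/N$ gives ideal parametric-bootstrap APUB. Posterior-CVaR optimization under a flat or isotropic normal prior also has this form.

**Theorem 3 (Standard rules inherit the estimation error).** *Let $P_\theta=\mathcal N(\theta,I)$. For every $\theta_0\in\mathbb R^d$ there is a cost $\ell$ with $\ell/2\in\mathcal C$ and $\mathcal X=\mathbb R^d$ for which the following hold.*

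*(a) For $\gamma\in[0,1)$, $d\ge d_0(\gamma)$, $\sigma^2\le1/2$ and every $\hat\theta\in\mathbb R^d$, every solution of (7) satisfies*
$$R(\hat x,\theta_0)\ge\frac{|\hat\theta-\theta_0|-\sigma^2\sqrt d}{\sqrt2}-20\sqrt{\log d}.\tag{8}$$

*(b) For fixed $N$, with $P_{\theta_0}$-probability tending to one as $d\to\infty$, every SAA solution has regret at least $\sqrt{d/(2N)}-3$.*

Every estimator has expected error at least of order $\sqrt{d/N}$ at some $\theta_0$. Hence, when $d\gg N\log d$, FMO has worst-case regret at least of this order for every estimator chosen independently of the cost. The same holds for parametric-bootstrap APUB at every fixed level. These methods need at least of order $d/\log d$ observations for constant regret, whereas Algorithm 1 needs of order $\sqrt d$.

## 5 Applications

### 5.1 Normal results

Fix $\kappa\ge2$. Let $\Theta_{\rm cov}$ consist of the pairs $(\mu,A)$ with $|\mu|\le\sqrt d$, $A$ symmetric and $I\preceq A\preceq\kappa I$. The corresponding law is $\mathcal N(\mu,A^2)$.

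**Theorem 4 (Exact rates for normal outcomes).**

*(a) For $P_\theta=\mathcal N(\theta,I)$ and any compact $\Theta\supset\{\pm N^{-1/2}\}^d$,*
$$\frac{\sqrt d}{14N}\le\mathcal R_N\le\frac{2\sqrt d}{N}.$$

*(b) For $\Theta_{\rm cov}$ and $N\ge2d$, we have $\mathcal R_N\le C_\kappa\,d^{3/2}/N$. Conversely, $\mathcal R_N\ge c\,d^{3/2}/N$ whenever $d_0\le d\le N\le e^d$, where $c>0$ and $d_0$ are absolute constants.*

Part (a) shows that (5) cannot be improved by more than a constant factor. In part (b), the model has of order $d^2$ parameters, but of order $d^{3/2}$ observations are necessary and sufficient for constant regret.

### 5.2 Log-normal and other regular marginals

Suppose the $j$th coordinate of $\xi$ is $t_{\theta_j}(\varepsilon^{(j)})$, where $\varepsilon^{(j)}$ is the $j$th noise coordinate and $\theta_j$ lies in a fixed compact convex set $S\subset\mathbb R^p$. The noise coordinates may be dependent.

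**Corollary 2 (Regular marginals).** *Assume (A1). Suppose that, for $a$ near $S$, the $t_a$ are bimeasurable bijections onto a common set and $t_{a'}(t_a^{-1}y)$ is $C^2$ in $(a,a')$. Suppose its gradient and Hessian have norm at most $M(y)$ on $S\times S$. If there are estimators with $\mathbb E_\theta|\hat\theta_j(D_{n_0})-\theta_j|^4\le C_0/N^2$ for all $j$ and $\theta$, then*
$$\mathcal R_N\le C K\frac{\sqrt d}{N},\qquad K^2=\sup_\theta\mathbb E_\theta\max_jM(\xi^{(j)})^2,$$
*where $C$ depends only on $C_0$.*

*In particular, $\mathcal R_N\le d^{1/2+o(1)}/N$ for log-normal outcomes with a known nonsingular log-correlation matrix, when the unknown log-means and log-standard deviations lie in a fixed compact rectangle of $\mathbb R\times(0,\infty)$.*

### 5.3 Mixed-normal results

Mixture parameters need not be identifiable. We reduce the problem to the case of observed component labels.

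**Theorem 5 (Mixtures without separation).** *Consider the mixtures $\sum_{j=1}^Jw_j\mathcal N(\mu_j,A_j^2)$ with unknown weights $w_j\ge\omega>0$ and unknown $(\mu_j,A_j)\in\Theta_{\rm cov}$. There is $C=C(J,\omega,\kappa)$ such that, for $\eta\in(0,1)$, we have $\mathcal R_N\le\eta$ whenever*
$$N\ge C\,d^{3/2}\eta^{-3}\log(2d/\eta).$$
*For the subfamily with $A_j=I$ and $|\mu_i-\mu_j|\le\Delta$, it suffices that*
$$N\ge C\big\{\sqrt d\,\eta^{-3}\log(2d/\eta)+\Delta^2\eta^{-2}\big\}.$$

Components may coincide, so Theorem 4 shows that both powers of $d$ are optimal. We do not claim that the power of $\eta$ is optimal.

## 6 Conclusion

For jointly convex costs, a nearly optimal decision can be found long before the model is accurately estimated. In location models, regret can be made smaller than estimation error by a factor of order $\sqrt N$, and the same argument gives exact rates for normal models. FMO, SAA and parametric-bootstrap APUB can lose this entire factor. For normal means, averaging two bootstrap decisions recovers it. Efficient rules for general families, the optimal accuracy exponent for mixtures, and cost certificates at these rates are not addressed here.

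## A Proofs

We use the following standard facts. For (F1) and (F2), see Vershynin (2018, Chapters 4 and 5). For (F3), see Duchi & Wainwright (2013).

**(F1)** If $f$ is 1-Lipschitz, then $\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le e^{t^2/2}$ for all real $t$. In particular, $\operatorname{Var}f(G)\le1$.

**(F2)** For $n\ge d$ independent standard normal vectors in $\mathbb R^d$, $\mathbb E\|n^{-1}\sum_iG_iG_i^\top-I\|_{\rm op}^4\le C(d/n)^2$. At least half of all symmetric $d\times d$ sign matrices have operator norm at most $C_1\sqrt d$, where $C_1$ is an absolute constant.

**(F3)** Let a parameter be uniform on a finite set, and let every ball of a given radius have prior mass at most $p<1$. Then any estimator lies within that radius of the parameter with probability at most $(\mathcal I+\log2)/\log(1/p)$. Here $\mathcal I$ is the mutual information between the parameter and the data.

### A.1 Proof of Proposition 1

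On the convex hull of finitely many $x_\vartheta$ we have $|\ell(x,y)|\le C+|y|$, so all expectations below are finite.

**Step 1: average decisions and outcomes together.** For every noise value $e$, joint convexity gives
$$\ell(x_n,\bar T_n(e))\le\sum_\vartheta\pi_n(\vartheta)\,\ell(x_\vartheta,T_\vartheta(e)).$$
The noise $\varepsilon_{n+1}$ is independent of $D_n$, and $\mathbb E\pi_n=\pi$. Therefore
$$\mathbb E\,\ell(x_n,\bar T_n(\varepsilon_{n+1}))\le\sum_\vartheta\pi(\vartheta)H(x_\vartheta,\vartheta)\le\mathbb Ev(\theta)+\delta.$$

**Step 2: condition on the next observation.** Put $\zeta=\mathbb E[\bar T_n(\varepsilon_{n+1})\mid D_{n+1}]$. The decision $x_n$ is a function of $D_{n+1}$, so conditional Jensen and Step 1 give $\mathbb E\ell(x_n,\zeta)\le\mathbb Ev(\theta)+\delta$. By the Lipschitz condition,
$$\mathbb EH(x_n,\theta)=\mathbb E\ell(x_n,\xi_{n+1})\le\mathbb Ev(\theta)+\delta+\mathbb E|\zeta-\xi_{n+1}|.\qquad\square$$

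### A.2 From priors to worst-case regret

**Lemma 1.** *Assume (A1), and fix $\ell\in\mathcal C$. Suppose $\mathbb ER(x^\pi,\theta)\le b+\delta$ for every finitely supported prior $\pi$. Then some rule with values in the convex hull of finitely many $x_\vartheta$ has expected regret at most $b+3\delta$ at every $\theta\in\Theta$.*

*Proof.* For all $x$,
$$|R(x,\theta)-R(x,\theta')|\le2W_1(P_\theta,P_{\theta'}).\tag{9}$$
By (9) and convexity, $0\le R\le\bar R$ on the convex hull of the $x_\vartheta$, where $\bar R=1+2\max_{\theta,\theta'}W_1(P_\theta,P_{\theta'})$. By (A1), there is a finite $F\subset\Theta$ such that each $\theta\in\Theta$ has a point $\theta'\in F$ with
$$2W_1(P_\theta,P_{\theta'})+\bar RN\operatorname{TV}(P_\theta,P_{\theta'})\le\delta.$$

Consider rules with values in $\operatorname{conv}\{x_\vartheta:\vartheta\in F\}$. Let $\mathcal S\subset\mathbb R^F$ be the set of vectors that dominate the expected-regret vector of such a rule. Averaging two rules shows that $\mathcal S$ is convex.

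Suppose $\mathcal S$ is disjoint from $(-\infty,b+2\delta]^F$. A separating hyperplane then has a nonnegative normal. After normalization, this is a prior on $F$ under which every such rule has Bayes regret at least $b+2\delta$. This contradicts the hypothesis. So some rule has expected regret at most $b+2\delta$ on $F$, and hence at most $b+3\delta$ on $\Theta$. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

Fix a finitely supported prior and $n\ge n_0$. Write $m_n=\mathbb E[\theta\mid D_n]$ and $\xi=\xi_{n+1}$. Draw $\theta'$ from $\pi_n$ using independent randomness. Then
$$\mathbb E[\bar T_n(\varepsilon_{n+1})\mid D_{n+1}]=\mathbb E[\Psi(\theta,\theta',\xi)\mid D_{n+1}],\qquad\mathbb E[\theta'\mid D_{n+1}]=m_n.$$

**Step 1: expand at the posterior mean.** The identity $\Psi(\vartheta,\vartheta,y)=y$ shows that the two partial derivatives of $\Psi$ are opposite on the diagonal. With $V=\partial_{\theta'}\Psi(m_n,m_n,\xi)$, Taylor's theorem gives
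$$\big|\Psi(\theta,\theta',\xi)-\xi-V(\theta'-\theta)\big|\le\tfrac12M_2(\xi)\big(\|\theta-m_n\|_*^2+\|\theta'-m_n\|_*^2\big).\tag{10}$$
The matrix $V$ is a function of $D_{n+1}$. The linear term therefore has conditional mean $V(m_n-m_{n+1})$.

**Step 2: bound the remainder.** Since $n\ge n_0$,
$$\theta-m_n=(\theta-\hat\theta)-\mathbb E[\theta-\hat\theta\mid D_n].$$
Minkowski's and Jensen's inequalities give $\mathbb E\|\theta-m_n\|_*^4\le16s^4$. The same bound holds for $\theta'$, because $(\theta',D_n)$ has the law of $(\theta,D_n)$. By Cauchy–Schwarz, the right side of (10) has mean at most $4K_2s^2$. Proposition 1 and another application of Cauchy–Schwarz yield
$$\mathbb ER(x_n,\theta)\le\delta+K_1\big(\mathbb E|m_{n+1}-m_n|^2\big)^{1/2}+4K_2s^2.\tag{11}$$

**Step 3: sum the revisions.** Martingale increments are orthogonal, and the posterior mean minimizes mean squared error. Thus
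$$\sum_{n=n_0}^N\mathbb E|m_{n+1}-m_n|^2\le\mathbb E|\theta-m_{n_0}|^2\le r^2.$$
The sum has at least $N/2$ terms. Averaging (11) over $n$ and using convexity in $x$ gives
$$\mathbb ER(x^\pi,\theta)\le\delta+K_1r\sqrt{2/N}+4K_2s^2.$$
Apply Lemma 1 and let $\delta\downarrow0$ to obtain (4).

For Corollary 1, $\Psi=y+\theta'-\theta$, so $M_1=1$ and $M_2=0$. Condition (A1) is trivial for finite $\Theta$, and otherwise follows from continuity of translation in $L^1$. Finally, the sample mean minus $\mathbb E\varepsilon$ has mean squared error at most $2\operatorname{tr}\operatorname{Cov}(\varepsilon)/N$. $\square$

### A.4 Proof of Theorem 2

The errors $E_i=Y_i-\theta$ are independent with law $\mathcal N(0,2\Sigma/N)$. The points $Y_1-E_2$ and $Y_2-E_1$ have midpoint $\theta$. Since $H$ is jointly convex,
$$H(\bar x,\theta)\le\tfrac12H(x^{(1)},Y_1-E_2)+\tfrac12H(x^{(2)},Y_2-E_1).$$
Given $Y_1$, the point $Y_1-E_2$ has exactly the bootstrap law used to compute $x^{(1)}$. Hence, for every fixed $x$,
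$$\mathbb EH(x^{(1)},Y_1-E_2)\le\mathbb EH(x,\theta+E_1-E_2)+\delta.$$
The expectation on the right is the expected cost of $x$ under $\mathcal N(\theta,(1+4/N)\Sigma)$. The second half is symmetric, and this proves (6). For the last claim, couple the two normal laws through the same $G$ and use $\sqrt{1+4/N}-1\le2/N$. $\square$

### A.5 Proof of Theorem 3

Translate so that $\theta_0=0$, and define
$$\ell(x,\xi)=\big(|x-\xi|-\sqrt{2d}\big)_++\Big|\frac{x}{4d}-\xi\Big|.\tag{12}$$
This cost is nonnegative, jointly convex and 2-Lipschitz in $\xi$. Its second term pushes the decision in the direction of the estimation error. Its first term stops that movement at a boundary whose fitted position is wrong.

**Step 1: large decisions have large regret.** Let $G_1$ be the component of $G$ along $x$, and let $G_\perp$ be the orthogonal part. Then $|x-G|\ge(|x|-G_1+|G_\perp|)/\sqrt2$, and (F1) gives $\mathbb E|G_\perp|\ge\sqrt{d-2}\ge\sqrt d-\sqrt2$.

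At $x=0$, the first term of (12) has mean at most 1 by (F1). The mean of the second term is minimized at $x=0$, by symmetry and convexity. Comparing $x$ with $0$ therefore gives
$$R(x,0)\ge\frac{|x|-\sqrt d}{\sqrt2}-2.\tag{13}$$

**Step 2: the second term has positive slope.** Put $W=\sigma Z+G$. The function $u\mapsto\operatorname{CVaR}_\gamma[\mathbb E_G|u-W|]$ is convex and rotation invariant. Write it as $\psi(|u|)$.

Recall that $\operatorname{CVaR}_\gamma X$ is the maximum of $\mathbb E[wX]$ over weights with $0\le w\le1/(1-\gamma)$ and $\mathbb Ew=1$. At $u=0$, choose a maximizing weight that depends only on $|Z|$. Under the reweighted expectation $\mathbb E_w$, the vector $W$ is rotation invariant and $\mathbb E_w|W|\le\sqrt{2d}/(1-\gamma)$.

Let $|u|=1/2$, and let $u_\perp$ be the part of $u$ orthogonal to $W$. The triangle inequality in the plane gives
$$\frac{|W+u|+|W-u|}2\ge\sqrt{|W|^2+|u_\perp|^2}\ge|W|+\frac{|u_\perp|^2}{2|W|+1}.$$
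Under $\mathbb E_w$ the direction of $W$ is uniform and independent of $|W|$. Hence $\psi(1/2)-\psi(0)\ge c_\gamma/\sqrt d$ for some $c_\gamma>0$. By convexity, $\psi$ has slope at least $c_\gamma/\sqrt d$ on $[1/2,\infty)$.

**Step 3: proof of (a).** Put $a=|\hat\theta|$. The claim is trivial if $a<1$, so assume $a\ge1$. Set
$$\rho=\sqrt{d(1-\sigma^2)}-20\sqrt{\log d},\qquad x_0=(a+\rho)\frac{\hat\theta}{a},\qquad u_0=a-\frac{a+\rho}{4d}.$$
For large $d$ we have $\rho\ge\sqrt d/2$ and $u_0\ge1/2$. Moreover,
$$\mathbb E|x_0-\hat\theta-W|\le\sqrt{\rho^2+(1+\sigma^2)d}\le\sqrt{2d-20\sqrt{d\log d}}\le\sqrt{2d}-7\sqrt{\log d}.$$
By (F1), the first term of (12), evaluated at $x_0$ and $\xi=\hat\theta+W$, has mean at most
$$\int_{7\sqrt{\log d}}^\infty e^{-t^2/3}\,dt\le d^{-16}.$$
The objective (7) at $x_0$ is thus at most $\psi(u_0)+d^{-16}/(1-\gamma)$. At any $x$ it is at least $\psi(|x/(4d)-\hat\theta|)$.

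Step 2 now forces $|\hat x/(4d)-\hat\theta|\le u_0+1/(4d)$ for $d\ge d_0(\gamma)$. The triangle inequality gives $|\hat x|\ge a+\rho-1$. Substituting into (13), and using $\sqrt{1-\sigma^2}\ge1-\sigma^2$, proves (8).

**Step 4: proof of (b).** Let $g=N^{-1}\sum_i\xi_i/|\xi_i|$, and now set $\rho=(1+N^{-1/2})\sqrt d$ and $x_0=\rho g/|g|$. As $d\to\infty$, the Gram matrix of the vectors $\xi_i/\sqrt d$ tends to the identity in probability. Therefore $|g|\to N^{-1/2}$ and $|x_0-\xi_i|^2/d\to2-1/N$. With probability tending to one, the first term of (12) vanishes at $x_0$ for every observation.

For $y\ne0$ and any $z$,
$$0\le|z-y|-|y|+\frac{\langle z,y\rangle}{|y|}\le\frac{|z|^2}{2|y|}.$$
Use the lower bound at an SAA solution $\hat x$ and the upper bound at $x_0$. Optimality of $\hat x$ gives
$$|\hat x|\ge\rho-\frac{\rho^2}{8d\,|g|\min_i|\xi_i|}=\rho-o_{\mathbb P}(1).$$
The claim follows from (13). $\square$

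### A.6 Proof of Theorem 4

**Step 1: unknown mean.** The upper bound is Corollary 1. For the lower bound, take $\ell(x,\xi)=d^{-1/2}\|x-\xi\|_1$ and the uniform prior on $\{\pm h\}^d$, where $h=N^{-1/2}$. The regret is $d^{-1/2}\sum_jg(x_j-\theta_j)$, where $g(u)=\mathbb E|u-G_1|-\mathbb E|G_1|$.

The function $g$ is even and $g''=2\phi$, where $\phi$ is the standard normal density. Hence $g(u-h)+g(u+h)\ge2g(h)\ge2\phi(1)/N$ for all $u$. The minimum of the two data densities obtained by flipping one sign has integral $2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. So each $g(\hat x_j-\theta_j)$ has Bayes mean at least $2\Phi(-1)\phi(1)/N>1/(14N)$. Summing over $j$ proves (a).

**Step 2: unknown covariance, upper bound.** Condition (A1) is clear. Here
$$\Psi=\mu'+A'A^{-1}(y-\mu).$$
For a direction $h=(h_\mu,h_A)$, use
$$|h|^2=|h_\mu|^2+\|h_A\|_F^2,\qquad\|h\|_*=|h_\mu|/\sqrt d+\|h_A\|_{\rm op}.$$
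The first derivative in (A2) is $h_\mu+h_AA^{-1}(y-\mu)$. The second is
$$2\big(A'A^{-1}h_A-h'_A\big)A^{-1}\big\{h_AA^{-1}(y-\mu)+h_\mu\big\}.$$
So (A2) holds with $M_1=M_2=C_\kappa(|y|+\sqrt d)$, and $K_1,K_2\le C_\kappa\sqrt d$.

Estimate $\mu$ by the sample mean, and $A$ by the positive semidefinite square root $\hat A$ of the sample covariance. If $u$ is a unit eigenvector of $\hat A-A$ with eigenvalue $\lambda$, then $u^\top(\hat A^2-A^2)u=\lambda\,u^\top(\hat A+A)u$. Since $A\succeq I$, it follows that $\|\hat A-A\|_{\rm op}\le\|\hat A^2-A^2\|_{\rm op}$.

By (F2) and $\mathbb E|\hat\mu-\mu|^8\le C_\kappa(d/N)^4$, we may take $s^2=C_\kappa d/N$. Since $|h|^2\le d\|h\|_*^2$, we may take $r^2=ds^2$. Both terms of (4) are then at most $C_\kappa d^{3/2}/N$.

**Step 3: unknown covariance, reduction to estimation.** Take $\mu=0$ and $I\preceq A\preceq2I$. Let the decisions be symmetric matrices with $I\preceq X\preceq2I$. With $\lambda=40\sqrt d$, set
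$$\ell(X,\xi)=\lambda^{-1}\Big[\operatorname{tr}X+\min_y\big\{y^\top X^{-1}y+\lambda|\xi-y|\big\}\Big].$$
The function $y^\top X^{-1}y$ is jointly convex, and partial minimization preserves convexity. Thus $\ell\in\mathcal C$.

The minimum lies between $0$ and $\xi^\top X^{-1}\xi$, and it equals the latter when $|\xi|\le\lambda/2$. By (F1) and Cauchy–Schwarz, $\mathbb E[|\xi|^2\mathbf 1\{|\xi|>\lambda/2\}]\le e^{-10d}$. Comparing $X$ with the decision $A$ gives
$$\lambda R(X,A)+e^{-10d}\ge\operatorname{tr}\big[(X-A)X^{-1}(X-A)\big]\ge\tfrac12\|X-A\|_F^2.\tag{14}$$

**Step 4: unknown covariance, estimation lower bound.** Let $E$ be uniform on the symmetric sign matrices with $\|E\|_{\rm op}\le C_1\sqrt d$. Put $A=\frac32I+aE/\sqrt N$ for a small absolute constant $a$. Since $N\ge d$, we have $I\preceq A\preceq2I$.

The Kullback–Leibler divergence of the data law from the data law at $\frac32I$ is at most $CN\|A-\frac32I\|_F^2=Ca^2d^2$. This also bounds the mutual information. The matrix $E$ has $k=d(d+1)/2$ free signs. By Hoeffding's inequality and (F2), a Hamming ball of radius $k/4$ has prior mass at most $2e^{-k/8}$.

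Estimate $E$ by the entrywise signs of $X-\frac32I$. For small $a$ and large $d$, (F3) shows that this estimate has more than $k/4$ errors with probability at least $1/2$. Each error contributes at least $a^2/N$ to $\|X-A\|_F^2$. Hence $\mathbb E\|X-A\|_F^2\ge a^2k/(8N)$. For $N\le e^d$ and large $d$, this dominates the exponential term in (14), and (b) follows. $\square$

### A.7 Proof of Corollary 2

Take $\|h\|_*=(\sum_j|h_j|^4)^{1/4}$. The map $\Psi$ acts coordinatewise, and
$$\Big(\sum_j\big(|h_j|^2+|h_j'|^2\big)^2\Big)^{1/2}\le\|h\|_*^2+\|h'\|_*^2.$$
So (A2) holds with $M_1(y)=M_2(y)=\max_jM(y_j)$. Condition (A3) holds with $r^2=\sqrt{C_0}\,d/N$ and $s^2=\sqrt{C_0d}/N$. Substitution into (4) gives the bound.

For log-normal marginals, $t_{a'}(t_a^{-1}y)=\exp\{\mu'+\sigma'(\log y-\mu)/\sigma\}$. We may therefore take $M(y)=C(y^C+y^{-C})$. Every moment of $M(\xi^{(j)})$ is bounded uniformly in $\theta$ and $j$, so $K\le C_bd^{1/b}$ for every $b\ge2$. The sample mean and standard deviation of the logarithms satisfy the fourth-moment condition. Condition (A1) holds because the log-covariance matrix is nonsingular and continuous in $\theta$. $\square$

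### A.8 Proof of Theorem 5

Constants may depend on $J,\omega,\kappa$. For the full family, put $\beta=3/2$ and $\Delta=(2+\kappa)\sqrt d$. For the subfamily, put $\beta=1/2$. In both cases, any two components are within $W_1$-distance $\Delta$.

Let $H_j(x)$ be the expected cost under component $j$. For probability vectors $u,u'$,
$$\sup_x\Big|\sum_j(u_j-u'_j)H_j(x)\Big|\le\Delta\|u-u'\|_1.\tag{15}$$
Split the data into two blocks of size $N'=\lfloor N/2\rfloor$. Set $n=\lceil C_2d^\beta/\eta\rceil$ for a large constant $C_2$. The assumed lower bound on $N$ ensures $n\le\omega N'/2$.

**Step 1: a labeled problem.** Stack one independent draw from each component into a normal vector in $\mathbb R^{Jd}$. For a probability vector $u$, the cost
$$\ell_u(x,y_1,\dots,y_J)=\sum_ju_j\ell(x,y_j)$$
belongs to $\mathcal C$ in dimension $Jd$. Apply the upper-bound arguments of Theorem 4 to the stacked family, with $\delta$ small. They give a rule that uses $n$ stacked observations and has expected regret at most $Cd^\beta/n$ for the objective $\sum_ju_jH_j$.

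By Lemma 1, each output of this rule is a convex combination of decisions that are $\delta$-optimal for mixtures within $W_1$-distance $C\sqrt d$ of the truth. By the argument for (9), its true regret is at most $C\sqrt d$ on every input.

**Step 2: enumerate labels and weights.** Run this rule for every $u$ with entries in $\mathbb Z/N'$ and every $J\times n$ array of observations from the first block. This gives $Q\le(N'+1)^{J(n+1)}$ candidate decisions.

With probability at least $1-Je^{-\omega N'/8}$, every component occurs at least $n$ times in the first block. Conditional on such latent labels, the first $n$ observations from each component form $n$ iid stacked vectors. Also, some $u$ in the grid has $\|u-w\|_1\le J/N'$. By Step 1 and (15), the best candidate has expected regret at most
$$C\big(d^\beta/n+\Delta/N+\sqrt d\,e^{-\omega N'/8}\big).$$

**Step 3: select on the second block.** Return the candidate with the smallest average cost on the second block. Condition on the first block and on the latent labels of the second, whose frequencies we denote by $\hat w$.

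The average cost of a candidate $x$ then has mean $\sum_j\hat w_jH_j(x)$. It is a $(\kappa/\sqrt{N'})$-Lipschitz function of standard normal variables. By (F1), the largest absolute deviation over the candidates has mean at most $\kappa\sqrt{2\log(2Q)/N'}$. In addition, $\mathbb E\|\hat w-w\|_1\le\sqrt{J/N'}$. Using (15) again, the selected decision has expected regret at most
$$C\left(\frac{d^\beta}{n}+\sqrt{\frac{n\log N}{N}}+\frac{\Delta}{\sqrt N}+\sqrt d\,e^{-\omega N'/8}\right).$$
Choose $C_2$ large, and then choose the constant in the statement large. The total is then at most $\eta$. $\square$
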